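# Low-order synergies in logistic regression with independent features: lower bounds uniform in effect sizes and allele frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Multivariate synergy is known to approximate a quadratic function of the coefficients of a logistic regression model when all coefficients are small. Strong effects distort this relation, and a true interaction can then have synergy zero. We ask whether all the terms of a model can be nearly invisible at once, although the features jointly predict the outcome.

**Results:** Suppose that the features are independent and finite-valued, and that each term of the model involves at most $m$ of them. We prove that the mutual informations between the individual terms and the outcome add up to at least a fraction $c$ of the total information. The constant $c>0$ depends only on $m$ and the prevalence. It does not depend on effect sizes, allele frequencies or the number of features. For pairwise models, a bound of the same kind holds for the sum of the synergies of the true pairs and single features. We also show that the sign of a nowhere-vanishing polynomial of degree $m$ has weight at least $(2m)^{-104m^2}$ on orders at most $m$, under every finite product distribution. The classical bound of this kind tends to zero as the features become biased.

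**Conclusions:** At fixed order and prevalence, strong effects and rare alleles cannot conceal a model with independent features from low-order synergies. Examples show that the dependence on the order, and already for pairwise models the dependence on prevalence, cannot be removed.

**Keywords:** Multivariate synergy, Logistic regression, Feature selection, Rare variants, Polynomial threshold function

## Background

A search for interactions in a Genome-Wide Association Study (GWAS) usually scores small sets of markers, one set at a time. A popular score is the multivariate synergy [2]. Xu et al. [1] explained its behavior in logistic regression with independent binary features. If all coefficients are smaller than $C$ in absolute value, each synergy equals an explicit quadratic expression in them, up to an error $O(C^4)$. An earlier paper [3] treats uniform features with an acyclic graph of pairwise interactions.

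The simulations in [1] use coefficients between 1 and 2, where the expansion gives no guarantee. At such effect sizes, the logistic link creates dependence among features that share no term; see [4] for a recent discussion. It can also cancel the signal of a true term (Proposition 7). This raises the question studied here: *can strong effects and rare alleles make every term of a model nearly uninformative, while the features together remain informative?*

Exact cancellation is excluded by the argument of Chow and Bruck [5, 6], which correlates the outcome with the polynomial $f$ that defines it. Gotsman and Linial [7] made this argument quantitative. On the uniform cube, the sign of a polynomial of degree $m$ has Fourier weight at least $e^{-2m}$ on orders at most $m$ [8]. The proof uses $\|f\|_2\le e^m\|f\|_1$, which fails for rare alleles. For example, let $f=X_1+Z/\epsilon$, where $X_1$ is a uniform sign and $Z$ indicates an independent allele of frequency $\epsilon$. Every function bounded by 1 has inner product at most $2\sqrt\epsilon$ with $f/\|f\|_2$. For biased features, this method therefore gives a constant that vanishes with the smallest allele frequency [8, Chapter 10].

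Other related results have different restrictions. The robust Chow theorem of Diakonikolas and Kane [9] concerns the uniform cube. Bresler [10] and Hamilton, Koehler and Moitra [11] bound low-order mutual informations from below in Markov random fields, with constants that decay exponentially in the interaction strengths. Blais, O'Donnell and Wimmer [12] transfer noise sensitivity bounds to arbitrary product distributions by drawing two samples of each feature. Combined with the recent average sensitivity bound [13], this places constant weight on orders $O(m^2)$. Combined with the Gotsman–Linial bound, the same device places weight $e^{-O(m)}$ on orders $O(m)$. Neither statement reaches order $m$ itself or identifies the sets that carry the weight.

We prove a bound on the terms of the model and their subsets, uniform over product distributions and effect sizes. Extending the device of [12], we draw $K$ samples of each feature and restrict the model to the resulting grid. The Gotsman–Linial argument then costs a power of $K$. The main step is to charge this cost only to the tail of the sampling error, which decays much faster. We control that tail with Bourgain's symmetrization method [14]; see also [8, 15].

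## Methods

### System model

Let $X=(X_1,\dots,X_d)$ have independent coordinates, each taking finitely many values. Let $\mathcal G$ be a family of $n\ge1$ subsets of $[d]=\{1,\dots,d\}$, called *terms*, each of size at most $m$, where $m\ge1$. The outcome $Y\in\{1,-1\}$ satisfies

$$
\Pr(Y=1\mid X)=g(X)=\sigma(f(X)),\qquad f(x)=\beta_\emptyset+\sum_{G\in\mathcal G}\theta_G(x_G), \tag{1}
$$

where $\sigma(t)=1/(1+e^{-t})$ and the $\theta_G$ are arbitrary real functions. The model of [1] has $X_i\in\{1,-1\}$ and $\theta_G=\beta_G\prod_{i\in G}x_i$. Three-valued genotypes are also covered. Write

$$
\mu=\Pr(Y=1),\qquad \kappa=\mu(1-\mu),\qquad \Delta=\{S: S\subseteq G\text{ for some }G\in\mathcal G\}.
$$

Information is measured in nats. The synergy of a nonempty set $S$, as used in [1, 2], can be written as

$$
\mathcal S(X_S;Y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}I(X_T;Y).
$$

We give the empty set synergy zero. Möbius inversion yields

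$$
I(X_T;Y)=\sum_{S\subseteq T}\mathcal S(X_S;Y). \tag{2}
$$

We use the Hoeffding decomposition [16]. Let $E_i$ average over coordinate $i$, and put

$$
F_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,F.
$$

These components are orthogonal, and $E[F\mid X_T]=\sum_{S\subseteq T}F_S$. The component $F_S$ depends only on $x_S$ and has mean zero in each of those coordinates.

Let $V_\Delta$ be the space of sums of functions that each depend on the coordinates in one member of $\Delta$. This space does not depend on the distribution of $X$. The orthogonal projection onto it is $\Pi_\Delta F=\sum_{S\in\Delta}F_S$.

### Information carried by the terms of the model

**Theorem 1** *In model (1), put $c=(\kappa/4m)^{105m^2}$. Then:*

*(a)* $\displaystyle\sum_{G\in\mathcal G}I(X_G;Y)\ge c\,I(X;Y)$.

*(b)* $\displaystyle\max_{S\in\Delta}\mathcal S(X_S;Y)\ge \frac{c}{2^m n}\,I(X;Y)$.

*(c) For $0<\rho\le1$,* $\displaystyle\sum_{S\subseteq[d]}\rho^{|S|}\mathcal S(X_S;Y)\ge c\,\rho^m I(X;Y)$.

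*(d) If $m=2$, the synergies of all sets in $\Delta$ are nonnegative, and* $\displaystyle\sum_{S\in\Delta}\mathcal S(X_S;Y)\ge \frac{c}{16}\,I(X;Y)$.

*Proof* See Additional file 1. □

The left side of (c) is the expected information in a panel that includes each feature independently with probability $\rho$. For binary features, the adjusted synergy of [1] is the synergy multiplied by a factor of at least 8, so (b) and (d) also hold for it.

Theorem 1 follows from an inequality that is not specific to the logistic link. We use the convention $\operatorname{sgn}0=0$.

**Theorem 2** *On any finite product probability space, let $\Delta$ be a nonempty family of sets of size at most $m$ that is closed under taking subsets. Let $\phi\in V_\Delta$ and $0<\lambda\le1$. Suppose that, at every point,*

$$
h\operatorname{sgn}\phi\ge\lambda\min\{|\phi|,1\},\qquad |h|\le\min\{|\phi|,1\}. \tag{3}
$$

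*Then*

$$
\|\Pi_\Delta h\|_2^2\ge\Big(\frac{\lambda}{2m}\Big)^{104m^2}\|h\|_2^2 .
$$

*Proof* See Additional file 1. □

A first consequence is a distribution-free form of the Gotsman–Linial bound on low-order weight.

**Corollary 3** *Under every finite product distribution, each $\phi\in V_\Delta$ satisfies*

$$
\|\Pi_\Delta\operatorname{sgn}\phi\|_2^2\ge(2m)^{-104m^2}\Pr(\phi\ne0).
$$

*Proof* Rescale $\phi$ so that its nonzero values have absolute value at least 1. Apply Theorem 2 with $h=\operatorname{sgn}\phi$ and $\lambda=1$. □

The next corollary shows that forward selection by sets of at most $m$ features cannot stall while information remains. Its bound does not involve the prevalence.

**Corollary 4** *In model (1), let $A\subseteq[d]$ and $J=I(X;Y\mid X_A)$. Some term $G$ satisfies*

$$
I(X_G;Y\mid X_A)\ge \frac1n\Big(\frac{J}{4m}\Big)^{211m^2}.
$$

*Proof* Given $X_A=x$, the remaining features follow model (1) with terms $G\setminus A$. Let $J_x$ and $\kappa_x$ be the information and the parameter $\kappa$ of this model. Shannon entropy is at most Rényi entropy of order $1/2$, so $J_x\le\log(1+2\sqrt{\kappa_x})\le2\sqrt{\kappa_x}$. Theorem 1(a) gives

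$$
\sum_G I(X_G;Y\mid X_A=x)\ge (J_x^2/16m)^{105m^2}J_x\ge(J_x/4m)^{211m^2}.
$$

Average over $x$ and apply Jensen's inequality. □

Bounded departures from independence are also allowed.

**Corollary 5** *Suppose that the law of $X$ has a density $w$ with respect to a product distribution, with $1/D\le w\le D$, and that $Y$ follows (1). Then Theorem 1(a) and (b) hold with $c=(\kappa/4mD^2)^{105m^2}$.*

*Proof* See Additional file 1. □

This covers case-control sampling from a population with independent features and prevalence $\mu_0$. Such sampling changes only the intercept in (1) [17]. In a balanced study,

$$
w=\frac{g}{2\mu_0}+\frac{1-g}{2(1-\mu_0)},
$$

where $g$ is the risk in the population. Hence we may take $D=1/(2\mu_0(1-\mu_0))$.

### Sample size for detection

For binary features, Theorem 5 of [1] states the following. For $0<\delta,\varepsilon<1$, the plug-in estimate of $\mathcal S(X_S;Y)$ from $N$ samples has error at most $\delta$ with probability at least $1-\varepsilon$, provided that

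$$
N\ge \frac{e^2}{(e-2)^2}\tilde N\log^2\tilde N,\qquad \tilde N=\frac{2^{2|S|+3}}{\delta^2}\log\frac{\max\{2^{|S|+1},6\}}{\varepsilon}.
$$

Theorem 1 supplies a signal to compare with this error.

**Corollary 6** *In model (1) with binary features and $I(X;Y)>0$, put*

$$
\gamma=\frac{c\,I(X;Y)}{2^mn},\qquad N_0=\frac{9\cdot2^{2m+3}}{\gamma^2}\log\frac{3(2d)^m}{\varepsilon}.
$$

*Rank the nonempty sets of size at most $m$ by plug-in synergy, using $N\ge16N_0\log^2N_0$ samples. With probability at least $1-\varepsilon$, the top set has synergy at least $\gamma/3$, and each of its features belongs to some term.*

*Proof* There are at most $d^m$ sets. By a union bound, all estimates have error at most $\gamma/3$ with the stated probability. Theorem 1(b) then gives the first claim. If $i\in S$ belongs to no term, the summands of $\mathcal S(X_S;Y)$ for $T$ and $T\cup\{i\}$ cancel, so the synergy is zero. □

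## Results

We examine the limits of Theorem 1 through exact examples. All of them use independent uniform features in $\{1,-1\}$. We repeatedly use

$$
2\operatorname{Var}E[g\mid X_T]\le I(X_T;Y)\le\kappa^{-1}\operatorname{Var}E[g\mid X_T], \tag{4}
$$

which follows from Pinsker's inequality and the bound of relative entropy by $\chi^2$ divergence. Inequality (4) does not require independence.

**Proposition 7**

*(i) Even for $\mu=1/2$, the constant in Theorem 1(a) cannot exceed $(3/4)^m/\log2$.*

*(ii) For $m=2$, no positive constant in Theorem 1(a) works for all prevalences.*

*(iii) The factor $1/n$ in Theorem 1(b) cannot be improved in order.*

*(iv) In a pairwise model, a pair with a nonzero interaction coefficient can have synergy zero.*

*Proof* (i) Take $f=t\prod_{j=1}^m(x_{j1}+x_{j2}+x_{j3})$, which has $3^m$ terms. As $t\to\infty$, the outcome becomes a product of $m$ majorities, and $I(X;Y)\to\log2$. In the limit, $E[Y\mid X_G]=\pm2^{-m}$ for each term. Hence $I(X_G;Y)\le4^{-m}$ by (4).

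(ii) Let $d$ be even and $f=t\,(2-(\sum_i x_i)^2)$. As $t\to\infty$, the event $Y=1$ becomes $\sum_iX_i=0$, which has probability $\mu=\binom d{d/2}2^{-d}$. In the limit,

$$
I(X;Y)\ge\mu\log(1/\mu),\qquad E[g\mid X_i,X_j]=\mu\Big(1-\frac{X_iX_j}{d-1}\Big).
$$

By (4), the informations of the pairs sum to at most $d\mu/(2(d-1)(1-\mu))\le2\mu$. The ratio is at most $2/\log(1/\mu)$, which tends to zero as $d\to\infty$.

(iii) Take $n$ disjoint terms with a common coefficient $\beta\to0$ and zero intercept. By Corollary 2 of [1], each term has synergy $\beta^2/8+O(\beta^4)$, and every other set has synergy $O(\beta^4)$. By (2), the largest synergy is asymptotic to $I(X;Y)/n$.

(iv) Take $f=2+x_1x_3+x_2x_3+\alpha x_1x_2$. Then $E[Y\mid X_1,X_2]$ depends only on $X_1X_2$. At $\alpha=0$, it equals $\frac12\tanh2$ when $X_1=X_2$, and the larger value $\tanh1$ otherwise. As $\alpha\to\infty$, these two values tend to $1$ and $-1$. They therefore coincide at some $\alpha>0$, and there $Y$ is independent of $(X_1,X_2)$. □

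## Discussions

Theorem 1 guarantees an aggregate signal. It cannot guarantee a signal for each term, by Proposition 7(iv). It also does not prevent a set outside $\Delta$ from ranking first. Corollary 6 accordingly identifies relevant features, and makes no claim about recovering the interaction graph.

The constants are far too small for planning a study. Their significance is that they are uniform in effect sizes and allele frequencies. The best constant in Corollary 3 lies between $(2m)^{-104m^2}$ and $(3/4)^m$, the upper bound coming from the example in Proposition 7(i). We do not know whether a bound $e^{-O(m)}$ holds for all product distributions. For fixed $m\ge2$, our lower bound is polynomial in the prevalence, while Proposition 7(ii) forces only a logarithmic loss. This gap also remains open.

## Conclusions

In a logistic regression model with independent features, the individual terms carry a share of the total information that is bounded below in terms of the interaction order and the prevalence alone. Consequently, some subset of a true term has a correspondingly large synergy, and forward selection by small sets makes progress while information remains. These guarantees need no weak-effect approximation and no lower bound on allele frequencies.

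## Additional file 1: Lemmas and remaining proofs

### Square functions

The first lemma is Bourgain's symmetrization theorem [14] combined with Bonami's inequality. We include the standard argument (compare [8, Chapter 10]) because we need explicit dependence on $q$.

**Lemma 8** *On a finite product probability space, every $F$ and every $q\ge2$ satisfy*

$$
\Big\|\Big(\sum_S(4q)^{-2|S|}F_S^2\Big)^{1/2}\Big\|_q\le\|F\|_q\le\Big\|\Big(\sum_S(4q)^{|S|}F_S^2\Big)^{1/2}\Big\|_q .
$$

*Proof* Let $Z$ have mean zero, let $Z'$ be an independent copy, and let $\xi$ be an independent uniform sign. For real $a$, convexity gives

$$
E|a+Z|^q\le E|a+Z-Z'|^q=E|a+\xi(Z-Z')|^q\le E|a+2\xi Z|^q .
$$

Applying this in each coordinate gives $\|F\|_q\le\|\sum_S2^{|S|}\xi_SF_S\|_q$, where $\xi_S=\prod_{i\in S}\xi_i$. Bonami's inequality [18] states that $\|\sum_Sa_S\xi_S\|_q^2\le\sum_S(q-1)^{|S|}a_S^2$. Applying it for each fixed $x$ proves the upper bound.

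For the lower bound, put $r=1/(4q)$. We claim that

$$
E|a\pm rZ|^q\le E|a+Z|^q. \tag{5}
$$

The plus sign follows from convexity. For the minus sign, the case $a=0$ is trivial, so we may rescale to $a=1$. It suffices to prove $\psi(-rz)\le\psi(z)$ for all real $z$, where $\psi(z)=|1+z|^q-1-qz$.

- Let $|z|\le4$. Bernoulli's inequality applied to $((1+z)^2)^{q/2}$ gives $\psi(z)\ge z^2$. Taylor's theorem gives $\psi(-rz)\le\frac12q^2r^2z^2(1+1/q)^q\le ez^2/32$.
- Let $z<-4$. Then $|1-rz|\le|1+z|$ and $qrz<0<-qz$.
- Let $z>4$. Comparing second derivatives on $[0,\infty)$ gives $\psi(z)\ge z^q$. Also $\psi(-rz)\le(z/2)^q+z/4\le z^q$.

This proves (5). Applying (5) in each coordinate gives $\|\sum_Sr^{|S|}\xi_SF_S\|_q\le\|F\|_q$ for every fixed choice of signs. Now average the $q$th powers over the signs, and use

$$
E_\xi\Big|\sum_Sa_S\xi_S\Big|^q\ge\Big(\sum_Sa_S^2\Big)^{q/2}. \qquad □
$$

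### An inequality on a uniform grid

In the next lemma, the constant $B$ grows with the size of the grid, but it multiplies only the large values of the projection.

**Lemma 9** *Let $\phi$ and $h$ satisfy the assumptions of Theorem 2 on $[K]^d$ with the uniform distribution. Put $v=\Pi_\Delta h$ and $B^2=(256K)^m$. Then*

$$
\|h\|_2^2\le\frac{16}{\lambda^2}\Big(\|v\|_2^2+B^2\big\|v\mathbf 1_{\{|v|>\lambda/4\}}\big\|_2^2\Big).
$$

*Proof* Condition on the coordinates in $S\cap T$. Each of their values has probability $K^{-|S\cap T|}$, so

$$
E[\phi_S^2\phi_T^2]\le K^{|S\cap T|}\|\phi_S\|_2^2\|\phi_T\|_2^2 .
$$

Lemma 8 with $q=4$ therefore gives $\|\phi\|_4^4\le B^2\|\phi\|_2^4$. Hölder's inequality gives $\|\phi\|_2^6\le\|\phi\|_1^2\|\phi\|_4^4$. Hence $\|\phi\|_2\le B\|\phi\|_1$.

Put $\Theta=E\min\{\phi^2,|\phi|\}$. By (3), $\|h\|_2^2\le\Theta$. Splitting at $|\phi|=1$ gives $\|\phi\|_1\le\sqrt\Theta+\Theta$.

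Write $v=v_1+v_2$, with $v_2=v\mathbf 1_{\{|v|>\lambda/4\}}$. At every point,

$$
|v_1\phi|\le\frac\lambda4\min\{\phi^2,|\phi|\}+\frac{v_1^2}{\lambda}.
$$

For $|\phi|\le1$ this is the arithmetic-geometric mean inequality, and for $|\phi|>1$ it follows from $|v_1|\le\lambda/4$. Since $\phi\in V_\Delta$,

$$
\lambda\Theta\le E[h\phi]=E[v\phi]\le\frac\lambda4\Theta+\frac{\|v\|_2^2}{\lambda}+B\|v_2\|_2(\sqrt\Theta+\Theta). \tag{6}
$$

If $B\|v_2\|_2>\lambda/4$, the lemma follows from $\|h\|_2\le1$. Otherwise,

$$
B\|v_2\|_2\,\Theta\le\frac\lambda4\Theta,\qquad B\|v_2\|_2\sqrt\Theta\le\frac\lambda4\Theta+\frac{B^2\|v_2\|_2^2}{\lambda}.
$$

Substituting in (6) gives $\Theta\le4\lambda^{-2}(\|v\|_2^2+B^2\|v_2\|_2^2)$. □

### Restriction to a random grid

Let $X_i^b$, for $i\in[d]$ and $b\in[K]$, be independent, with $X_i^b$ distributed as $X_i$. For $\mathbf a\in[K]^d$, put $X^{\mathbf a}=(X_1^{a_1},\dots,X_d^{a_d})$, which has the law of $X$. A function $h$ defines a random function $\hat h(\mathbf a)=h(X^{\mathbf a})$ on the grid. Let $\hat\Pi_\Delta$ be the projection for the uniform distribution on $[K]^d$, and define the sampling error

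$$
R(\mathbf a)=(\hat\Pi_\Delta\hat h)(\mathbf a)-(\Pi_\Delta h)(X^{\mathbf a}).
$$

**Lemma 10** *Let $q\ge2$, $L=(8q)^3$ and $K\ge L$. For every $h$ and every fixed $\mathbf a$,*

$$
\|R(\mathbf a)\|_q^2\le\frac{L^{m+1}}{K}\|h\|_q^2 ,
$$

*where the norm on the left is taken over the random array.*

*Proof* Expand $h=\sum_Uh_U$. If $U\in\Delta$, then $\mathbf a\mapsto h_U(X^{\mathbf a})$ is fixed by $\hat\Pi_\Delta$ and contributes nothing to $R$. Writing out the projection of the other components gives

$$
R(\mathbf a)=\sum_{U\notin\Delta}\ \sum_{\mathbf b\in[K]^U}t_U(\mathbf b)\,h_U(X^{\mathbf b}), \tag{7}
$$

where

$$
t_U(\mathbf b)=\sum_{S\in\Delta,\ S\subseteq U}K^{-|U\setminus S|}\prod_{i\in S}\Big(\mathbf 1_{\{b_i=a_i\}}-\frac1K\Big).
$$

The function $h_U(X^{\mathbf b})$ depends on the array entries $(i,b_i)$ with $i\in U$, and has mean zero in each of them. Distinct pairs $(U,\mathbf b)$ give distinct sets of entries. Thus (7) is the Hoeffding decomposition of $R(\mathbf a)$ in the $dK$ independent entries.

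Let $\pi_i$ be the distribution on $[K]$ that gives mass $1/2$ to $a_i$ and spreads the rest equally. All its masses are at least $1/(2K)$, so

$$
\Big(\mathbf 1_{\{b=a_i\}}-\frac1K\Big)^2\le2\pi_i(b),\qquad \frac1{K^2}\le\frac{2\pi_i(b)}{K}.
$$

The sum defining $t_U$ has at most $2^{|U|}$ summands. Since $U\notin\Delta$, each has $|U\setminus S|\ge\max\{1,|U|-m\}$. Therefore

$$
t_U(\mathbf b)^2\le8^{|U|}K^{-\max\{1,|U|-m\}}\prod_{i\in U}\pi_i(b_i).
$$

We have $L=8(4q)^3$. Also, $K\ge L$ implies $L^jK^{-\max\{1,j-m\}}\le L^{m+1}/K$ for every integer $j\ge0$. It follows that

$$
(4q)^{|U|}t_U(\mathbf b)^2\le\frac{L^{m+1}}K(4q)^{-2|U|}\prod_{i\in U}\pi_i(b_i).
$$

Let $\pi$ be the product of the $\pi_i$. The upper bound of Lemma 8, applied on the array, gives

$$
\|R(\mathbf a)\|_q^2\le\frac{L^{m+1}}K\Big\|\sum_{\mathbf b\in[K]^d}\pi(\mathbf b)\sum_U(4q)^{-2|U|}h_U(X^{\mathbf b})^2\Big\|_{q/2}.
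$$

Each $X^{\mathbf b}$ has the law of $X$. By Minkowski's inequality and the lower bound of Lemma 8, the last norm is at most $\|h\|_q^2$. □

### Proof of Theorem 2

Put $\tau=\|h\|_2^2$ and $W=\|\Pi_\Delta h\|_2^2$. Choose

$$
\ell=\log_2\frac{2m}{\lambda},\qquad q=100m^2\ell,\qquad L=(8q)^3,\qquad K=\Big\lceil\frac{256L^{m+1}}{\lambda^2}\Big\rceil,\qquad B^2=(256K)^m .
$$

Here $\ell\ge1$, $K\le512L^{m+1}/\lambda^2$ and $\log_2(8q)\le3+\log_2100+3\ell$. Hence

$$
\log_2(8B^2)\le3+17m+6m^2\log_2(8q)+2m\ell\le(58+6\log_2100)\,m^2\ell\le q. \tag{8}
$$

Draw the array, and independently draw $\mathbf a$ uniformly from $[K]^d$. Put

$$
u=(\Pi_\Delta h)(X^{\mathbf a}),\qquad v=(\hat\Pi_\Delta\hat h)(\mathbf a),\qquad R=v-u.
$$

Then $Eu^2=W$ and $Eh(X^{\mathbf a})^2=\tau$. Since $|h|\le1$, we have $\|h\|_q^q\le\tau$. Lemma 10, with exponents $2$ and $q$, gives

$$
ER^2\le(\lambda/16)^2\tau,\qquad E|R|^q\le(\lambda/16)^q\tau .
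$$

Consequently,

$$
E\big[R^2\mathbf 1_{\{|R|>\lambda/8\}}\big]\le(8/\lambda)^{q-2}E|R|^q\le\frac{\lambda^2}{64}2^{-q}\tau .
$$

Because $|v|\le2\max\{|u|,|R|\}$, we also have the pointwise bounds

$$
v^2\le2u^2+2R^2,\qquad v^2\mathbf 1_{\{|v|>\lambda/4\}}\le4u^2+4R^2\mathbf 1_{\{|R|>\lambda/8\}}.
$$

For every realization of the array, $\hat\phi$ belongs to $V_\Delta$ on the grid, and the pair $\hat\phi,\hat h$ satisfies (3). Apply Lemma 9 and average over the array. The preceding estimates give

$$
\tau\le\frac{16(2+4B^2)}{\lambda^2}W+\frac\tau8+B^22^{-q}\tau .
$$

By (8), the last summand is at most $\tau/8$. Thus $\frac34\tau\le96B^2\lambda^{-2}W$. Using (8) again,

$$
W\ge\frac{\lambda^2}{128B^2}\tau\ge\frac{\lambda^2}{16}2^{-q}\tau\ge\Big(\frac\lambda{2m}\Big)^{104m^2}\tau . \qquad □
$$

### Proof of Theorem 1

Let $f_0=\log(\mu/(1-\mu))$, $\phi=f-f_0\in V_\Delta$ and $h=g-\mu=\sigma(f_0+\phi)-\sigma(f_0)$. Clearly $|h|\le\min\{|\phi|,1\}$. Since $|(\log\sigma')'|\le1$, we have $\sigma'(f_0+s)\ge\kappa e^{-|s|}$. Integrating gives

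$$
h\operatorname{sgn}\phi\ge\kappa(1-e^{-|\phi|})\ge\frac\kappa2\min\{|\phi|,1\}. \tag{9}
$$

Theorem 2 with $\lambda=\kappa/2$, followed by the upper bound in (4), yields

$$
W:=\sum_{S\in\Delta}\|h_S\|_2^2\ge\Big(\frac\kappa{4m}\Big)^{104m^2}\kappa\,I(X;Y)\ge c\,I(X;Y). \tag{10}
$$

Since $h_\emptyset=0$, the lower bound in (4) reads

$$
I(X_T;Y)\ge2\sum_{S\subseteq T}\|h_S\|_2^2. \tag{11}
$$

(a) Sum (11) over $T\in\mathcal G$ and apply (10).

(b) By (a), some term has information at least $cI(X;Y)/n$. By (2), this information is a sum of at most $2^m$ synergies of sets in $\Delta$.

(c) Let $T$ include each feature independently with probability $\rho$. By (2), the left side of (c) equals $E_TI(X_T;Y)$. By (11), this is at least $2\sum_S\rho^{|S|}\|h_S\|_2^2\ge2\rho^mW$.

(d) The synergy of a single feature is $I(X_i;Y)\ge0$. By independence, the synergy of a pair is $\mathcal S_{ij}=I(X_i;X_j\mid Y)\ge0$. Exchanging the outcome labels if necessary, assume $\mu\ge1/2$.

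Given $Y=1$, the law of $(X_i,X_j)$ and the product of its marginals have densities

$$
p=1+\frac{h_i+h_j+h_{ij}}\mu,\qquad p'=\Big(1+\frac{h_i}\mu\Big)\Big(1+\frac{h_j}\mu\Big)
$$

with respect to the unconditional law. Both are at most $\mu^{-2}$. Relative entropy dominates $\|\sqrt p-\sqrt{p'}\|_2^2$, so

$$
\mathcal S_{ij}\ge\mu\|\sqrt p-\sqrt{p'}\|_2^2\ge\frac{\mu^3}4\|p-p'\|_2^2\ge\frac18\Big\|h_{ij}-\frac{h_ih_j}\mu\Big\|_2^2 .
$$

It follows that $\|h_{ij}\|_2^2\le16\,\mathcal S_{ij}+8\|h_i\|_2^2\|h_j\|_2^2$.

Put $W_1=\sum_i\|h_i\|_2^2\le1/4$. Summed over the pairs, the last terms contribute at most $4W_1^2\le W_1$. A feature in no term has $h_i=0$. Using (11), we obtain

$$
W\le2W_1+16\sum_{\{i,j\}\in\Delta}\mathcal S_{ij}\le16\sum_{S\in\Delta}\mathcal S(X_S;Y).
$$

Now apply (10). □

### Proof of Corollary 5

Let $P$ be the product distribution. Compute $\mu$, $\kappa$, informations and variances under the actual law $wP$, and compute norms and projections under $P$.

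Take $\phi$ as above and $h=w(g-\mu)/D$. By (9), condition (3) holds with $\lambda=\kappa/(2D^2)$. The upper bound in (4) gives

$$
\|h\|_2^2\ge D^{-3}\operatorname{Var}g\ge D^{-3}\kappa\,I(X;Y).
$$

Put $w_G=E_P[w\mid X_G]\le D$. Then $E_P[h\mid X_G]=w_G\,(E_{wP}[g\mid X_G]-\mu)/D$. By the lower bound in (4), its squared norm is at most $I(X_G;Y)/(2D)$. Hence

$$
\frac1{2D}\sum_GI(X_G;Y)\ge\|\Pi_\Delta h\|_2^2\ge\Big(\frac{\kappa}{4mD^2}\Big)^{104m^2}D^{-3}\kappa\,I(X;Y).
$$

This proves (a). Part (b) follows from (2), which holds for every joint law. □

## References

1. Xu EL, Qian X, Yu Q, Zhang H, Cui S. Feature selection with interactions in logistic regression models using multivariate synergies for a GWAS application. BMC Genomics. 2018;19(Suppl 4).
2. Anastassiou D. Computational analysis of the synergy among multiple interacting genes. Mol Syst Biol. 2007;3:83.
3. Xu EL, Qian X, Liu T, Cui S. Detection of cooperative interactions in logistic regression models. IEEE Trans Signal Process. 2017;65(7):1765–80.
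4. Van Santen N, Rosseel Y, Marinazzo D. Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition. arXiv:2611.08131. 2026.
5. Chow CK. On the characterization of threshold functions. Proc Symp Switching Circuit Theory and Logical Design. 1961:34–8.
6. Bruck J. Harmonic analysis of polynomial threshold functions. SIAM J Discrete Math. 1990;3(2):168–77.
7. Gotsman C, Linial N. Spectral properties of threshold functions. Combinatorica. 1994;14(1):35–50.
8. O'Donnell R. Analysis of Boolean functions. Cambridge: Cambridge University Press; 2014.
9. Diakonikolas I, Kane DM. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). Proc STOC. 2019. arXiv:1811.03491.
10. Bresler G. Efficiently learning Ising models on arbitrary graphs. Proc STOC. 2015.
11. Hamilton L, Koehler F, Moitra A. Information theoretic properties of Markov random fields, and their algorithmic applications. Proc NIPS. 2017. arXiv:1705.11107.
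12. Blais E, O'Donnell R, Wimmer K. Polynomial regression under arbitrary product distributions. Mach Learn. 2010;80:273–94.
13. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math. 2026.
14. Bourgain J. Walsh subspaces of $L^p$-product spaces. Séminaire d'Analyse Fonctionnelle, École Polytechnique. 1979–1980.
15. Hopkins M. Hypercontractivity on HDX II: symmetrization and $q$-norms. arXiv:2408.16687. 2024.
16. Hoeffding W. A class of statistics with asymptotically normal distribution. Ann Math Stat. 1948;19(3):293–325.
17. Prentice RL, Pyke R. Logistic disease incidence models and case-control studies. Biometrika. 1979;66(3):403–11.
18. Bonami A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann Inst Fourier. 1970;20(2):335–402.
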